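# A stack of parametric clocks costs no more than one: reachability and existential execution-time opacity with integer parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parametric timed automata compare clocks with unknown constants. Whether some integer valuation of these constants makes a location reachable is NEXPTIME-complete with one parametric clock, and undecidable with two. We consider timed pushdown automata in which every stack entry has its own clock. The topmost of these clocks may be compared with affine terms over any number of integer parameters, while global clocks are compared with constants only. We show that the problem remains NEXPTIME-complete, in dense and in discrete time. The same holds for existential execution-time opacity, which asks for a secret run and a non-secret run of equal duration. This settles a case left open by André, Arcile and Lefaucheux, and lowers their 3NEXPTIME and EXPSPACE bounds. The main step is a doubly exponential bound on the smallest suitable valuation. We also synthesize all suitable valuations, as a formula of existential Presburger arithmetic with divisibility, with no elementary bound on its size.

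## 1 Introduction

The running time of a program can betray a secret. *Execution-time opacity* (ET-opacity) [ALMS22] models an attacker who measures the duration of a run and tries to infer whether a private location was visited. A system is *∃-ET-opaque* if at least one duration leaves the attacker in doubt. For parametric timed automata (PTAs) [AHV93], the designer wants to know which parameter values, if any, achieve this.

Such questions are usually classified by the number of *parametric* clocks, that is, clocks compared with a parameter. For integer parameters, reachability is NEXPTIME-complete with one parametric clock [BO17, BBLS15]. Tan and Wang recently proved it undecidable with two clocks and two parameters [TW26].

Measuring the execution time amounts to adding a parametric clock. Nevertheless, André, Arcile and Lefaucheux [AAL24] decide in 3NEXPTIME whether a one-clock PTA has an ∃-ET-opaque valuation. Their second clock is special, because its lifetime encloses every lifetime of the first. We show that this nesting is enough for decidability at any depth, including unbounded depth, and that it does not raise the complexity above that of one parametric clock. The resulting model describes recursive programs in which each call has its own timer.

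### 1.1 Contributions

We study *parametric timed pushdown automata* (PTPAs). Only the age of the topmost stack entry is compared with parameters. The numbers of parameters and of non-parametric global clocks are arbitrary. Parameters are integer-valued unless stated otherwise.

1. **The existence of a valuation ensuring reachability, or ensuring ∃-ET-opacity, is NEXPTIME-complete** (Theorem 3). If there is such a valuation, there is one with exponentially many bits.
2. **Both sets of valuations can be synthesized exactly**, as formulas of existential Presburger arithmetic with divisibility (EPAD), with no elementary size bound (Theorem 1).
3. **For PTAs with one parametric clock and arbitrarily many other clocks, the ∃-ET-opacity problem is NEXPTIME-complete** (Corollary 1). Its decidability was open in [AAL24]. For one-clock PTAs, the upper bound also holds with rational or real parameters (Corollary 2).

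We first encode execution times by circuits over sets of integers. Translating these circuits into EPAD gives decidability, but costs one exponential per nested star. The tight bound needs a different argument (Theorem 2), which takes a run apart one time scale at a time and rebuilds it with smaller numbers.

### 1.2 Related works

Without parameters, our model is essentially that of dense-timed pushdown automata [AAS12], with entries pushed at age zero. Clemente and Lasota [CL15] show that stack ages can then be traded for extra clocks. With parameters, these clocks would themselves be parametric, so this does not lead to a known decidable class. We know of no earlier decidability result for parametric stack ages.

Reachability with two parametric clocks and a single parameter is EXPSPACE-complete in discrete time [GH21]. From this, [AAL24] derives an EXPSPACE bound for ∃-ET-opacity with one parametric clock and one parameter. Dépernet and Lefaucheux [DL26] settle the complexity of weak and full ET-opacity without parameters, and point out the gaps that remain with parameters.

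EPAD is decidable [Lip78], belongs to NEXPTIME [LOW15], and is NEXPTIME-hard [BCP26]. Lemmas 5 and 6 below adapt the local-to-global method of Lipshitz, as refined in [LOW15] and by Défossez, Haase, Mansutti and Pérez [DHMP24]. We prove our own version because we need a bound that does not depend on the number of constraints. Our separation of scales is in the spirit of Frank and Tardos [FT87]. The exchange and midpoint arguments come from Eisenbrand and Shmonin [ES06]; see also [GR14].

Section 2 defines the model. Section 3 introduces the circuits and solves the synthesis problems. Section 4 bounds the valuations, and Section 5 derives the complexity results. Section 6 concludes. The appendix contains all proofs not given in full in the text.

## 2 Preliminaries

Parameters range over $\mathbb N$. A *term* is an affine expression over the parameters with integer coefficients. Numbers are written in binary, and ${\bowtie}\in\{<,\le,=,\ge,>\}$.

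### 2.1 Parametric timed pushdown automata

**Definition 1 (PTPA).** A PTPA has finite sets of locations, global clocks, parameters, stack symbols and edges. It has an initial location, a private location $\ell_{priv}$, and a final location $\ell_f\neq\ell_{priv}$. An edge $(\ell,\gamma,g,R,op,\ell')$ consists of:

- source and target locations $\ell,\ell'$, and a stack symbol $\gamma$;
- a guard $g$, which is a conjunction of constraints $x\bowtie c$ and $\mathit{age}\bowtie e$, where $x$ is a global clock, $c\in\mathbb N$ and $e$ is a term;
- a set $R$ of global clocks;
- an operation $op$, which pushes a symbol, pops, or does nothing.

Each stack entry has a symbol and an age. Initially all clocks are $0$, and the stack holds a bottom entry of age $0$ that is never popped. A real delay increases all clocks and all ages. Under a valuation $v$, an edge is enabled if the top symbol is $\gamma$ and $g$ holds, where $\mathit{age}$ is the age of the top entry. Taking the edge resets $R$ and applies $op$. Pushed entries have age $0$.

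An extra global clock compared with $0$ can force consecutive edges to be simultaneous. We omit invariants, since they can then be checked on entering and leaving a location. Discrete time is simulated by a clock that is reset when it equals $1$ and must equal $0$ on all other edges.

As in [AAL24], a $(pc,npc,p)$-PTA has $pc$ parametric clocks, $npc$ other clocks and $p$ parameters, with $*$ for an arbitrary number. Every $(1,*,*)$-PTA can be viewed as a PTPA: its parametric clock is the top age, and a reset is a pop followed at once by a push.

**Example 1.** Push an entry. Then repeatedly push a second entry and pop it at age $p$, allowing no other delay. Finally pop the first entry at age $q$. This is possible exactly when $q$ is a multiple of $p$.

### 2.2 Reachability and execution-time opacity problems

The *parametric execution times* $\mathit{PET}(\mathcal A)$ [AAL24] are the pairs $(v,d)$ such that some run under $v$ first reaches $\ell_f$ at time $d$. Such a run is *private* if it visits $\ell_{priv}$, and *public* otherwise. A valuation is *∃-ET-opaque* if some private run and some public run have the same duration.

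> **Reachability non-emptiness problem**
> INPUT: A PTPA.
> PROBLEM: Is $\ell_f$ reachable under some valuation?

> **∃-ET-opacity non-emptiness problem**
> INPUT: A PTPA.
> PROBLEM: Is some valuation ∃-ET-opaque?

The second problem is the complement of the problem ∃OE of [AAL24]. The corresponding *synthesis* problems ask for all such valuations.

## 3 Encoding parametric execution times by circuits

**Definition 2 (Circuit).** A *circuit* over positive integer *thresholds* $\theta=(\theta_1,\dots,\theta_m)$ is an acyclic graph of gates. Each gate $X$ denotes a set $X(\theta)\subseteq\mathbb N$. A gate is one of:

- a constant $\emptyset$, $\{0\}$ or $\{1\}$;
- a union $Y\cup Z$ or a sum $Y+Z$;
- a star $Y^*$, denoting all finite sums of elements of $Y$;
- a *filter* $Y\cap[\theta_k,\infty)$ or $Y\cap[0,\theta_k)$.

**Example 2.** Let a batch consist of jobs of length $p$ or $q$, and last at least $s$ but less than $t$. Sequences of batches have the durations $\big((\{p\}\cup\{q\})^*\cap[s,t)\big)^*$. The singletons are obtained by filtering $\{1\}^*$. The expressions of [AAL24] cannot constrain the duration of a loop in this way.

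The *relevant terms* of a PTPA are $1$, the terms $p+1$ for all parameters $p$, and the terms $e$ and $e+1$ for all $e$ compared with $\mathit{age}$. The *pattern* of a valuation is the weak order that it induces on these terms and $0$.

**Proposition 1.** Given a PTPA $\mathcal A$ and a pattern, one can compute in exponential time a circuit with gates $D^=$ and $D^<$ such that:

1. its $m$ thresholds are the relevant terms that are positive in the pattern;
2. each of its paths contains $O(m)$ filters;
3. for every valuation $v$ with this pattern, $(v,d)\in\mathit{PET}(\mathcal A)$ iff either $d\in D^=$, or $d\notin\mathbb N$ and $\lfloor d\rfloor\in D^<$.

Reachability is non-emptiness of $D^=\cup D^<$. For opacity, record in the locations whether $\ell_{priv}$ was visited, and build the gates separately for private and public runs. With a fresh parameter $d$, write $\langle X\rangle=(X+\{1\})\cap[d+1,d+2)$. A valuation is ∃-ET-opaque iff the gate

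$$\big(\langle D^=_{priv}\rangle+\langle D^=_{pub}\rangle\big)\cup\big(\langle D^<_{priv}\rangle+\langle D^<_{pub}\rangle\big)\tag{1}$$

is non-empty for some $d\in\mathbb N$.

**Theorem 1.** Given a PTPA, one can compute EPAD formulas defining the valuations under which $\ell_f$ is reachable, and the ∃-ET-opaque valuations.

*Sketch of proof.* The set denoted by a gate can be colored so that it contains the midpoint of any two elements of the same color. The number of colors does not depend on $\theta$. A star therefore needs boundedly many distinct summands, and divisibility expresses their repetition. ∎

## 4 Bounding the parameter valuations

A *form* is a linear expression with integer coefficients. Its *height* $\|f\|$ is the largest absolute value of a coefficient.

**Theorem 2.** Consider a circuit with $N$ gates and $m$ thresholds, a gate $X_0$, and an integer $C_0\ge2$. Suppose that $X_0(\hat\theta)\neq\emptyset$ and $\hat\theta_1=1$. Then there are positive integers $\theta'$ with $\theta'_1=1$ such that:

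1. $X_0(\theta')\ne\emptyset$;
2. every form of height at most $C_0$ has the same sign (negative, zero or positive) at $\theta'$ and at $\hat\theta$;
3. $\log\max_k\theta'_k\le (N+m)^{\mathrm{poly}(m)}(\log C_0)^2$.

The exponent depends only on $m$. This matters because $N$ is exponential in the size of the automaton, whereas $m$ is linear.

*Sketch of proof.* Group the thresholds into clusters separated by large gaps. At the scale of the top cluster, a derivation has boundedly many nodes, once the short summands of each star are merged. If a merged part can be stretched, only its residue modulo the gcd of the short summands matters. If it cannot, it is examined at the next scale. The gcds are certified by further derivations, which are treated in the same way.

At the end, only constraints of the kind "a gcd of forms divides a form" remain. We solve them with small numbers, from the lowest scale upwards, keeping the gaps wide enough to turn residues back into sums. ∎

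## 5 Complexity of reachability and ∃-ET-opacity

### 5.1 General case

**Lemma 1.** Consider a circuit with $N$ gates and at most $k$ filters on each path. If $x$ and the thresholds have at most $b$ bits, then $x\in X(\theta)$ can be verified in nondeterministic time $(N+b)^{O(k+1)}$.

**Theorem 3.** For PTPAs with integer parameters, over dense or discrete time, reachability non-emptiness and ∃-ET-opacity non-emptiness are NEXPTIME-complete. Every positive instance has a suitable valuation with exponentially many bits.

*Proof.* Take a suitable valuation and the circuit for its pattern. For opacity, use (1) and count $d$ as a parameter. Every relevant term is a form of exponential height in the thresholds $1$ and $p+1$. So, for an exponential $C_0$, item 2 of Theorem 2 ensures that $\theta'$ comes from a valuation with the same pattern. This valuation is suitable and has exponentially many bits.

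The algorithm guesses the valuation, builds the circuit, and guesses an element of the output gate. By Lemma 2 (Appendix B.3), an element with exponentially many bits exists. Lemma 1 verifies it in exponential time.

Reachability is NEXPTIME-hard already for $(1,*,*)$-PTAs in discrete time [BO17], and hence in dense time. It reduces to opacity: connect the target to a new final location both directly and through a new private location. ∎

### 5.2 Consequences for PTAs

The hardness proof uses no stack, which gives the following.

**Corollary 1.** ∃-ET-opacity non-emptiness is NEXPTIME-complete for $(1,*,*)$-PTAs with integer parameters, over dense or discrete time.

**Corollary 2.** Over dense time, with non-negative rational or real parameters, both problems are in NEXPTIME for PTPAs whose global clocks are compared only with $0$. These include the $(1,0,*)$-PTAs.

*Proof.* A fixed path, or pair of paths, imposes rational linear constraints on delays and parameters, so rational valuations suffice. Add a parameter $u$ and multiply the constant of every term by $u+1$. After rescaling time, integer valuations of the new PTPA correspond to rational valuations of the old one. ∎

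**Remark 1.** If one global clock may be compared with a parameter, PTPAs simulate two-clock PTAs, and both problems are undecidable [TW26]. They are also undecidable with rational parameters and unrestricted non-parametric clocks [Mil00].

## 6 Conclusion and perspectives

**Table 1: ∃-ET-opacity non-emptiness**

| Model | Parameters | Previously [AAL24] | This paper |
|---|---|---|---|
| $(1,0,*)$-PTA | integer | in 3NEXPTIME | in NEXPTIME |
| $(1,*,1)$-PTA, discrete time | integer | in EXPSPACE | in NEXPTIME |
| $(1,*,*)$-PTA | integer | open | NEXPTIME-complete |
| $(1,0,*)$-PTA | rational | open | in NEXPTIME |
| PTPA | integer | not studied | NEXPTIME-complete |

For reachability and ∃-ET-opacity, an unbounded stack of parametric clocks has the same complexity as a single one. This cannot extend to *full* ET-opacity, which is undecidable already with one clock [AAL24].

We do not claim matching lower bounds in the three rows of Table 1 that state only membership. We also leave open whether the formulas of Theorem 1 can be made of elementary size.

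## A Recalling three known facts

**(F1)** [EKL10] Let $X=f(X)$ be a system of $n$ polynomial equations over a commutative idempotent $\omega$-continuous semiring, such as $(2^{\mathbb N},\cup,+)$. Its least solution is $\nu_n$, where $\nu_0=f(0)$, $\nu_{i+1}=f'(\nu_i)^*f(\nu_i)$, and $f'$ is the Jacobian matrix. A matrix star takes $O(n^3)$ semiring operations and scalar stars. So a circuit of polynomial size computes the solution from the coefficients.

**(F2)** If $z_1,\dots,z_k$ are independent vectors in a lattice of rank $k$, the lattice has a basis $b_1,\dots,b_k$ with $b_l\in[0,1]z_1+\dots+[0,1]z_l$ for all $l$. This follows from the Hermite normal form.

**(F3)** If some integers in $[1,M]$ have gcd $g$, then every multiple of $g$ that is at least $M^2$ is a sum of them, with repetitions allowed.

## B Proof of results

A *derivation* of $x\in X(\theta)$ is the evident tree of gates and values. A union or filter node has one child, a sum node has two, and a star node has one child per summand. We discard summands equal to zero. The depth is at most $N$.

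### B.1 Proof of Proposition 1

Delete the edges leaving $\ell_f$, and let the automaton pop down to the bottom entry in zero time after reaching $\ell_f$.

**Removing dense time.** A *snapshot* consists of a location, the current date $t$, and the date $t_x$ of the last reset of each global clock $x$. The date $t_x$ is left undefined once $t-t_x$ exceeds all constants compared with global clocks. The *shape* of a tuple of snapshots records:

- the locations, and which dates are undefined;
- the numbers $\lfloor t\rfloor-\lfloor t_x\rfloor$ within each snapshot;
- the weak order of $0$ and the fractional parts of all the dates.

Tuples of fixed length have exponentially many shapes. The *count* of a pair of snapshots at dates $t,t'$ is $\lfloor t'\rfloor-\lfloor t\rfloor$.

A *warp* is an increasing bijection of $\mathbb R$ that preserves $\mathbb Z$ and commutes with adding $1$. Warps preserve comparisons between integers and differences of dates, so they map run fragments to run fragments. Two pairs with the same shape and count are related by a warp.

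For a symbol $\gamma$ and a shape $s$, consider the fragments that start with an entry $(\gamma,0)$ on top, never pop it, end with it on top, and have endpoints of shape $s$. Let $X_{\gamma,s}$ be the set of their counts.

At the end of such a fragment of count $k$, the top age is $k+\delta$, where $|\delta|<1$ and $s$ determines the sign of $\delta$. So $\mathit{age}\bowtie e$ becomes a *test* comparing $k$ with $e$ and $e+1$. Guards on global clocks are decided by the shape.

A fragment is empty, or is a shorter fragment followed by a delay of count $k\in\{0,1\}$, by an edge without stack operation, or by a push, a fragment and a pop. Enumerating the shapes of the at most five snapshots involved gives inclusions of the forms

$$X\supseteq\{0\},\quad X\supseteq Y+\{k\},\quad X\supseteq \mathit{test}(Y),\quad X\supseteq \mathit{test}(Y)+\mathit{test}'(Z).$$

These inclusions are sound. Given fragments for the right-hand side, choose a tuple with the enumerated shape and their counts, warp each fragment onto it, and concatenate. By induction on fragments, the $X_{\gamma,s}$ are the least solution.

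The sets $D^=$ and $D^<$ are unions of such sets for the bottom symbol. Warping shows that one duration in $(k,k+1)$ yields all of them.

**Removing recursion.** With auxiliary unknowns, all inclusions become $X\supseteq K$ for a constant $K$, $X\supseteq Y+Z$, or $X\supseteq\mathit{test}(Y)$. The thresholds cut $\mathbb N$ into at most $m+1$ intervals. The pattern determines the outcome of each test on each interval.

Treat the intervals $[t,t')$ in increasing order. Suppose that gates $X^-$ for $X\cap[0,t)$ are available. Replace the three kinds of inclusions by

$$\tilde X\supseteq K\cap[t,\infty),$$
$$\tilde X\supseteq\big((Y^-+Z^-)\cap[t,\infty)\big)\cup(\tilde Y+Z^-)\cup(Y^-+\tilde Z)\cup(\tilde Y+\tilde Z),$$
$$\tilde X\supseteq\tilde Y\quad\text{if the test holds on }[t,t').$$

Values never decrease from premises to conclusion. Hence the least solution satisfies $\tilde X\cap[0,t')=X\cap[t,t')$. No filter is applied to an unknown, so (F1) yields a circuit. Each interval adds at most two filters to a path. ∎

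### B.2 Proof of Theorem 1

We assign to each gate a number $\chi_X$ with the following property. For every $\theta$, the set $X(\theta)$ has a coloring with $\chi_X$ colors in which the midpoint of two elements of the same color belongs to $X(\theta)$.

Constants need one color. A filter keeps the coloring of its argument. A union needs $\chi_Y+\chi_Z$ colors. A sum needs $\chi_Y\chi_Z$ colors, obtained by fixing a decomposition of each element.

For $Y^*$, fix a decomposition of each element, and color the element by the parities of its numbers of summands of each color. If two elements have the same color, their pooled summands split into monochromatic pairs. The midpoints of these pairs add up to the midpoint of the two elements. So $2^{\chi_Y}$ colors suffice.

Among the decompositions of $x\in Y^*$ with a given number of summands, take one that minimizes the sum of squares. Two distinct summands of the same color could both be replaced by their midpoint, so at most $\chi_Y$ distinct summands occur. Therefore, with variables in $\mathbb N$,

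$$x\in Y^*\iff\exists \vec d,\vec z:\ x=\sum_{l\le\chi_Y}z_l\ \wedge\bigwedge_{l\le\chi_Y}\big(z_l=0\vee(d_l\in Y\wedge d_l\mid z_l)\big).$$

The other gates translate directly. Apply this to $D^=\cup D^<$ and to (1), quantify existentially over the output value and $d$, and take the disjunction over all patterns. ∎

### B.3 Proof of Theorem 2

#### B.3.1 Scales

**Lemma 2.** Let $\sigma\ge1$ and $x\in X(\theta)$ with $x>3^{N+1}\sigma$. If no threshold lies in $(\sigma,x]$, then $x$ is an integer combination of smaller positive elements of $X(\theta)$.

*Proof.* In a derivation, keep descending to a child that carries at least a third of the current value. Values stay above $3\sigma$, so the descent ends at a star node whose children each carry less than a third. Let $y,z$ be the values of two of these children. Deleting either or both leaves this node and its ancestors in $(\sigma,x]$, so all filters still hold. Finally, $x=(x-y)+(x-z)-(x-y-z)$. ∎

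Put $V=m(3N+1)^m$. The construction below depends on an integer $C\ge C_1=\max(C_0,V+1,3^{N+1})$. It starts from a bound $H=C^{O(m^2)}$ and raises the current bound $O(m)$ times to a power $V^{O(1)}$, with absolute implied constants. So there is $E=V^{O(m)}$, depending only on $N$ and $m$, such that $\Omega=C^E$ exceeds all the bounds produced in B.3.2–B.3.4. Within a round, *bounded* means at most $H^{V^{O(1)}}$ in absolute value.

We now choose $C$. For each $k\le m$, consider the span of the forms $f$ with $\|f\|\le C$ and $|f(\hat\theta)|\le C\hat\theta_k$. These spaces grow with $C$, and their dimensions total at most $m^2$. So for some $C=C_1^{(10E)^t}$ with $t\le m^2$, none of them changes when $C$ is replaced by $\Omega^{10}$. Fix this $C$. Then

$$\log\Omega\le(N+m)^{\mathrm{poly}(m)}\log C_0.\tag{2}$$

By Cramer's rule, the forms in the $k$-th space satisfy $|f(\hat\theta)|\le\|f\|C^{O(m)}\hat\theta_k$. In particular, $\hat\theta_l\le\Omega^{10}\hat\theta_k$ implies $\hat\theta_l\le C^{O(m)}\hat\theta_k$.

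Sort the thresholds, and cut the list wherever the ratio of consecutive values exceeds $\Omega^{10}$. This gives *clusters* $0,\dots,r$. Cluster $j$ has minimum $\tau_j$ and maximum $\sigma_j$, and $\tau_0=1$. We have:

- **(S1)** $\sigma_j\le C^{O(m^2)}\tau_j$ and $\tau_{j+1}>\Omega^{10}\sigma_j$.
- **(S2)** There is a space $W_j$, spanned by forms in $\theta$ of height at most $C$, that contains every form with $\|f\|\le\Omega^{10}$ and $|f(\hat\theta)|\le\Omega^{10}\sigma_j$. Its elements satisfy $|f(\hat\theta)|\le\|f\|\Omega\sigma_j$.

If $r=0$, take $\theta'=\hat\theta$. Assume from now on that $r\ge1$, and that the initial $H$ is at least $C$ and at least every $\sigma_j/\tau_j$.

A *type* of *index* $j<r$ is a pair $i=(X,j)$ such that $X(\hat\theta)\cap[1,\tau_{j+1})$ is non-empty. Let $g_i$ be the gcd of this set. Its elements up to $3^{N+1}\sigma_j$ are the *witnesses* of $i$. By Lemma 2, their gcd is also $g_i$. For a set $I$ of types, put $g_I=\gcd_{i\in I}g_i$, with $g_\emptyset=0$.

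#### B.3.2 Trees

We work in rounds $j=r,\dots,0$. At the start of round $j$, the variables consist of *frozen* blocks $u_r,\dots,u_{j+1}$ and of *active* variables. A form is active if it uses only active variables. Each variable has an integer *reference value*, and $\hat f$ is the resulting value of a form $f$. Each threshold is a form with reference value $\hat\theta_k$, and the thresholds of clusters at most $j$ are active.

We maintain a collection of trees. Every node has a *window* $[\alpha,\beta]$ given by two active forms. In windows, $1$ and $\sigma_j$ stand for the corresponding thresholds. A leaf is one of:

- a *constant leaf* $f$, whose window is $[f,f]$;
- a *gate leaf*, labeled by a gate;
- a *coset leaf*, labeled by $(I,\varphi)$, where $I$ is a non-empty set of types and $\varphi$ is any form.

A *solution* gives every node an integer in its window, so that each inner node is the sum of its children. A gate leaf must take a value in the set denoted by its gate. A coset leaf must take a value in $\varphi+G_I$, for a given group $G_I\subseteq\mathbb Z$.

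Each tree carries a *reference solution*, for the reference values and $G_I=g_I\mathbb Z$. It also carries an *offset* $(I_0,\varphi_0)$, which is $(\emptyset,0)$ when the tree is created. Finally, we record *constraints* $(I,\varphi)$, all of which satisfy $g_I\mid\hat\varphi$.

The invariant at the start of round $j$ is as follows. Tree sizes and the heights of all forms in use are at most $H$. The reference values of nodes and of active variables are at most $H\sigma_j$ in absolute value. We need no bound on the number of trees or constraints.

Initially the active variables are the thresholds. There is one tree: a gate leaf $X_0$ with window $[0,3^{N+1}\sigma_r]$. Its reference value is $\min X_0(\hat\theta)$, which lies in the window by Lemma 2.

#### B.3.3 The rounds

A round $j\ge1$ has five steps.

**Step 1: add witnesses.** For every type $(X,j)$ and each of its witnesses $d$, create a *witness tree*. It is a gate leaf $X$ with window $[1,3^{N+1}\sigma_j]$ and reference value $d$.

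If $(X,j)$ is a type but $(X,j-1)$ is not, also add an active variable $a=a_X$ whose reference value is the least witness. Thus $\hat a\ge\tau_j$. Create a further tree, consisting of a gate leaf $X$ with window $[a,a]$. For each frozen variable $u$, add an active variable with reference value $\hat u\bmod\hat a$. Let $\rho_a$ substitute these variables for the frozen ones. Then $\rho_af$ is always active, and

$$\widehat{\rho_af}\equiv\hat f\pmod{\hat a}.\tag{3}$$

**Step 2: expand gate leaves.** Below each gate leaf, attach a derivation of its reference value, so that the old leaf becomes an ordinary inner node. At each node for a star $Y^*$, replace the children of value less than $\tau_j$, if there are any, by a single gate leaf $Y^*$ carrying their sum. Call this a *short leaf*. Its reference value is divisible by $g_{(Y,j-1)}$.

The other new leaves are constants $0$ or $1$. All remaining new nodes get the window $[0,H\sigma_j]$. At a filter whose threshold $\theta_k$ lies in a cluster at most $j$, replace the relevant bound by $\theta_k$ or $\theta_k-1$. Any other filter in the derivation is an upper bound, by (S1). Each new node has at most $H^2+1$ children and the added depth is at most $N+1$, so sizes stay bounded.

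**Step 3: fix some coset leaves.** Choose a bounded $A_0\ge H$ that exceeds:

- the tree sizes;
- the heights of all forms in use, including earlier variables $a_X$, and of their images under the $\rho_a$ of this round;
- the absolute reference values of all nodes and of these images, divided by $\tau_j$.

Put $A=10A_0^2$ and $\Delta=V!\,A^V\cdot mA\cdot m!\,C^m$.

A variable $a=a_X$ of this round is an *anchor* if there is a form $\psi_a$ in $\theta$ with

$$\|\psi_a\|\le A\quad\text{and}\quad|\hat a-\psi_a(\hat\theta)|\le\Omega\sigma_{j-1}.\tag{4}$$

None of our bounds depends on which variables are anchors.

For an anchor $a$ and a type $i$, let $\delta_{a,i}=\hat a/\gcd(\hat a,g_i)$. Start with $c=1$. While some $\delta=\delta_{a,i}$ satisfies $1<\delta/\gcd(\delta,c)\le\Delta$, replace $c$ by $\operatorname{lcm}(c,\delta)$. Each pair $(a,i)$ is used at most once, so $c\le\Delta^{N^2m}$ is bounded. The final $c$ satisfies

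$$\hat a\mid cD'g_i\ \text{ for some }1\le D'\le\Delta\quad\Longrightarrow\quad\hat a\mid cg_i.\tag{5}$$

For each anchor, add an active variable $b_a$ with $\hat b_a=\hat a/\gcd(\hat a,c)$, so that $\hat b_a\ge\tau_j/c$. Call a type $i$ *$a$-marked* if $\hat a\mid cg_i$, or equivalently if $\hat b_a\mid g_i$.

Consider each coset leaf $(I,\varphi)$ whose types are all $a$-marked for some anchor $a$. By (3), its reference value is that of a form $f=\rho_a\varphi+nb_a$ with $|n|\le2A_0c$. Record the constraint $(I,\varphi-f)$, and turn the leaf into an inner node with the constant child $f$.

**Step 4: separate the current scale.** Let $\mathcal F_j$ be the set of active forms $f+\sum_an_ab_a$, where $f$ uses no $b_a$, $\|f\|\le A$, and $|n_a|\le Ac$. It contains:

1. all active forms of height at most $H$;
2. all signed sums of at most $2A_0+1$ window bounds, possibly plus the $\rho_a$-image of a form in use before Step 3;
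3. the forms $a-\gcd(\hat a,c)\,b_a$, whose reference value is $0$;
4. a form $\rho_a\varphi-nb_a$ of reference value $0$, for each constraint $(I,\varphi)$ recorded so far whose types are all $a$-marked.

Consider the cone of points $z$ such that $f(z)\ge0$ whenever $f\in\mathcal F_j$ and $\hat f\ge0$. It is pointed, and its extreme rays have bounded integer generators. By Carathéodory's theorem, the vector of active reference values is a non-negative combination $\sum_k\mu_kz_k$ of at most $V$ such generators. Put

$$w=\sum_{\mu_k>\sigma_{j-1}}z_k,\qquad U_j=\operatorname{span}_{\mathbb Q}\{f\in\mathcal F_j: f(w)=0\}.$$

A form of $\mathcal F_j$ never takes opposite signs on two of the $z_k$. So $U_j$ vanishes on every summand of $w$, and we obtain:

- **(U1)** If $f\in\mathcal F_j\setminus U_j$, then $f(w)$ and $\hat f$ have the same non-zero sign, and $|\hat f|>\sigma_{j-1}$.
- **(U2)** If $f\in U_j$, then $|\hat f|$ is at most a bounded multiple of $\|f\|\sigma_{j-1}$.

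Thresholds of lower clusters lie in $U_j$, by (U1). Thresholds of cluster $j$ and anchors of this round do not, by (U2) and (S1).

By (F2), the lattice of active forms has a bounded basis that extends a basis of the integer forms in $U_j$. Make this unimodular change of variables, whose inverse is also bounded. The basis elements in $U_j$ are the new active variables. The others are frozen, and form the block $u_j$.

**Step 5: contract the trees.** Order the $k$ leaves of a tree from left to right. Each node covers an interval $(s,t]$ of leaves. Build a multigraph on $\{0,\dots,k\}$ in which the window $[\alpha,\beta]$ of this node gives an edge $s\to t$ of weight $\beta$ and an edge $t\to s$ of weight $-\alpha$. These edges are the window inequalities, written as difference constraints on the partial sums of the leaves.

The weight of a simple cycle belongs to $\mathcal F_j$. Its reference value is the sum of the slacks of its inequalities, so it is non-negative. Call an inequality *tight* if its edge lies on a simple cycle with weight in $U_j$.

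**(G)** *Let $w'$ be an integer vector on which every form of $\mathcal F_j$ has the same sign as on $w$. Then there are real node values $\bar x$, additive along the tree, that satisfy the windows evaluated at $w'$. Tight inequalities hold with equality, and the others have slack at least $1/(k+1)$.*

To see this, evaluate the weights at $w'$ and subtract $1/(k+1)$ from every non-tight edge. By (U1), a simple cycle containing such an edge had weight at least $1$, so no cycle becomes negative. Shortest-path potentials give $\bar x$. A tight edge lies on a cycle of tight edges of weight $0$, which forces equality.

A short leaf $Y^*$ whose lower inequality is tight remains a gate leaf. Every other short leaf becomes a coset leaf $(\{(Y,j-1)\},0)$.

Call a node *tight* if one of its inequalities is tight, and *loose* otherwise. For a tight node $v$, let $f_v$ be its lower bound if that inequality is tight, and its upper bound otherwise. Thus $f_v=0$ at gate leaves. Constant leaves are tight, so all loose leaves are coset leaves.

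Put a new root $o$ above the tree. Let $v$ be $o$ or a tight inner node. Descend from $v$ through loose nodes, stopping at tight nodes. Let $v_1,v_2,\dots$ be the tight nodes reached, and $(I_1,\varphi_1),(I_2,\varphi_2),\dots$ the labels of the loose leaves reached. Put

$$I^v=\bigcup_lI_l,\qquad\varphi^v=\sum_l\varphi_l+\sum_lf_{v_l}.$$

The contracted tree keeps $o$ and the tight nodes, and the $v_l$ become the children of $v$. We then make the following changes.

- At each tight node, subtract $f_v$ from its tight bounds, and $\hat f_v$ from its reference value. At a tight coset leaf, also subtract $f_v$ from the form in its label.
- Give each tight inner node $v$ an extra child, whose reference value makes the sum correct. It is the coset leaf $(I^v,\varphi^v-f_v)$ if $I^v\ne\emptyset$, and the constant leaf $\varphi^v-f_v$ otherwise.
- Replace the offset by $(I_0\cup I^o,\varphi_0+\varphi^o)$. The reference value of $o$ is the sum of those of its children. If it has no children, it is the constant leaf $0$.
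- Set all non-tight or missing bounds to $\pm H'\sigma_{j-1}$.

By (G), the shifted tight bounds and the new constants vanish at $w$. So they lie in $U_j$ and are active. The reference slack of a tight inequality is at most the reference weight of its cycle. By (U2), all new reference values therefore lie in $[-H'\sigma_{j-1},H'\sigma_{j-1}]$ for a suitable bounded $H'$. They form a solution.

Enlarge $H$ to a bounded number that restores the invariant and also bounds the heights of $\mathcal F_j$ in the new variables. Then $\mathcal F_j\cap U_j\subseteq\mathcal F_{j-1}$ for $j\ge2$. Each round multiplies the number of variables by at most $3N+1$, so there are never more than $V$.

**Round 0.** Replace the active variables by their reference values. For each coset leaf $(I,\varphi)$ of reference value $z$, record the constraint $(I,\varphi-z)$. Add the reference value of each root to the form in its offset.

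From now on, forms are affine in $u=(u_1,\dots,u_r)$. The *level* of a form is the highest block that it uses, or $0$ for a constant. A form that was active in Step 4 of round $j$ has level less than $j$ iff it lies in $U_j$. Each $\rho_a$ of round $j$ now replaces the variables above level $j$ by forms of level at most $j$. Applying (U1) repeatedly gives:

- **(Z)** A form of $\mathcal F_j$ with reference value $0$ has become the zero form.

Sets of types are only ever merged, and round $k$ creates coset leaves only from existing ones or from types of index $k-1$. This gives:

- **(M)** Let $a$ be an anchor of round $j$. Every coset leaf present at any time after Step 3 of that round contains a type that is not $a$-marked or has index less than $j$.

#### B.3.4 Describing the gcds by forms

We define a group $\Lambda_i$ of forms for each type, by induction on the index, and write $\Lambda_I=\sum_{i\in I}\Lambda_i$. For index $0$, let $\Lambda_i$ be generated by the constant $g_i$. For $j\ge1$, let $\Lambda_{(X,j)}$ be generated by:

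- $\Lambda_{(X,j-1)}$ if that type exists, and $a_X$ otherwise;
- $\varphi_0$ and $\Lambda_{I_0}$, for the final offset $(I_0,\varphi_0)$ of each witness tree of $(X,j)$.

The types in such an $I_0$ have index less than $j$.

Step 5 preserves the sum of $\hat\varphi_0$ and the reference value of the root, modulo the new $g_{I_0}$. So a witness $d$ satisfies $d\equiv\hat\varphi_0\pmod{g_{I_0}}$ for its final offset. By induction,

$$g_i\in\Lambda_i(\hat u).\tag{6}$$

Say that a constraint $(I,\varphi)$ *holds at* $u$ if $\varphi(u)\in\Lambda_I(u)$. By (6), all recorded constraints hold at $\hat u$.

**Lemma 3.** Each $\Lambda_{(X,j)}$ contains a non-zero constant or an anchor of a round at most $j$.

*Proof.* Use induction on $j$. The claim is immediate if $j=0$ or if the group includes one of smaller index. Otherwise $a_X$ was introduced in round $j$, and the witness tree of $\hat a_X$ has $I_0=\emptyset$. After round $j$, the number $\hat a_X$ equals $\hat\varphi_0$ plus a root value of magnitude at most $\Omega\sigma_{j-1}$. Here $\varphi_0$ is a sum of at most $A_0$ window bounds created in Steps 1 and 2, each a form in $\theta$ of height at most $H$. So (4) holds and $a_X$ is an anchor. ∎

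The next lemma shows that Step 3 has anticipated every divisibility by an anchor that the final forms can force. This is why one round per cluster suffices.

**Lemma 4.** Let $a$ be an anchor of round $j$, and suppose that $\rho_a\Lambda_i\subseteq\mathbb Qa$. Then:

1. $i$ has index at least $j$;
2. $\Lambda_i$ is generated by forms $h$ of height at most $\Omega$ such that $\rho_ah$ is an element of $\mathcal F_j$ plus a form of level less than $j$;
3. $i$ is $a$-marked.

*Proof.* If the index were less than $j$, Lemma 3 would give a non-zero form of level less than $j$ in $\Lambda_i$. This form is fixed by $\rho_a$, whereas $a$ has level $j$. This proves item 1.

We prove items 2 and 3 by induction on the index. Generators inherited from smaller indices are covered by induction, and $\rho_aa_X\in\mathcal F_j$. Now consider a final offset $(I_0,\varphi_0)$. By induction, all types in $I_0$ are $a$-marked and have index at least $j$. By (M), no coset leaf was absorbed into this offset in round $j$ or later. So $\varphi_0$ consists of the offset before Step 3 of round $j$, a sum of window bounds of that round, and terms of lower level. This proves item 2.

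For such a generator write $\rho_ah=\xi a$, where $\xi$ is a quotient of integers of magnitude at most $\Omega$. Item 2 gives

$$\xi a\equiv f+\sum_{a'}n_{a'}b_{a'}\pmod{U_j},$$

where the right-hand side is in $\mathcal F_j$ and $a'$ ranges over the anchors of round $j$.

Delete the coordinates $a'$ and $b_{a'}$ from all forms. The image of $U_j$ is then spanned by images of elements of $\mathcal F_j\cap U_j$, and these images have height at most $A$, whatever $c$ is. Choose a basis among them, and let $D\le V!A^V$ be the absolute value of a non-zero maximal minor (take $D=1$ for an empty basis). By Cramer's rule, $D$ times the image of $f$ is an integer combination of this basis.

Hence $D\xi a$ is congruent modulo $U_j$ to an integer combination of the $a'$ and $b_{a'}$. Each $cb_{a'}$ is congruent to an integer multiple of $a'$. Therefore

$$cD\xi\,a-\sum_{a'}\gamma_{a'}a'\in U_j$$

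for some bounded integers $\gamma_{a'}$.

Clear the denominator of $\xi$, and replace each anchor by its form $\psi$ from (4). By (U2) and (4), the result is a form in $\theta$ of height at most $\Omega^{10}$ and absolute value at most $\Omega^{10}\sigma_{j-1}$. By (S2),

$$cD\xi\,\psi_a-\sum_{a'}\gamma_{a'}\psi_{a'}\in W_{j-1}.\tag{7}$$

On the other hand, $\psi_a\notin W_{j-1}$, because $\psi_a(\hat\theta)\ge\tau_j-\Omega\sigma_{j-1}$. So there is an integer vector $y$, with entries at most $m!C^m$ in absolute value, on which $W_{j-1}$ vanishes and $\psi_a$ does not.

Put $D'=D|\psi_a(y)|$. Then $1\le D'\le\Delta$, and $D'$ does not depend on $h$. Evaluating (7) at $y$ shows that $cD'\xi$ is an integer. By (3), $\hat a\mid cD'\hat h$ for every generator $h$. Now (6) gives $\hat a\mid cD'g_i$, and (5) proves item 3. ∎

Let $\mathcal H$ consist of a basis of each $\Lambda_i$, obtained by (F2), and of the forms given by Lemma 3. It has $V^{O(1)}$ elements, all non-zero.

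To each $h\in\mathcal H$ of level $j\ge1$ we attach a substitution $\rho_h$, which replaces the variables above level $j$ by forms of level at most $j$.

- If $h$ is proportional to an anchor, choose such an anchor $a$ and use $\rho_a$.
- Otherwise, substitute constants from $\{0,\dots,|\mathcal H|\}$ so that $\rho_hf\notin\mathbb Qh$ for all $f\in\mathcal H\setminus\mathbb Qh$. This is possible because each $f$ excludes at most one hyperplane.

Call a non-empty set $I$ *$h$-divisible* if $\rho_h\Lambda_I\subseteq\mathbb Qh$. In the second case above, no set is $h$-divisible, by Lemma 3. We obtain:

- **(P1)** If $(I,\varphi)$ is recorded and $I$ is $h$-divisible, then $\rho_h\varphi\in\mathbb Qh$.
- **(P2)** The set $I$ of a coset leaf in Step 5 of round $j$ is not $h$-divisible for any $h$ of level at least $j$.

Property (P2) follows from Lemma 4 and (M). For (P1), let $a$ be the anchor chosen for $h$. The same two facts show that all types in $I$ are $a$-marked, and that the constraint was recorded by the end of Step 3 in the round of $a$. Apply (Z) to items 3 and 4 of Step 4. This gives $\rho_a\varphi=nb_a\in\mathbb Qa$.

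Finally, regard the vector $w$ of round $j$ as a direction in the block $u_j$, and write $f[w]$ for the value of the linear part of $f$ on it. Replace $w$ by $w_j=Mw+z$, where $z$ has entries in $\{0,\dots,|\mathcal H|\}$. A bounded $M$ preserves all signs on $\mathcal F_j$. Choose $z$ so that $h[w_j]\ne0$ for all $h\in\mathcal H$ of level $j$. The choice of $\Omega$ covers the heights of $\mathcal H$, of its images under the substitutions, and of the $w_j$.

#### B.3.5 Solving the constraints

Write $\nu_q$ for the $q$-adic valuation. A constraint $(I,\varphi)$ holds iff $\nu_q(\varphi(u))\ge\nu_q(\gcd\Lambda_I(u))$ for every prime $q$.

**Lemma 5.** For each prime $q$, there is a residue class modulo some $q^e$, with $\log q^e\le V^{O(1)}\log(q\Omega)$, on which all recorded constraints hold at $q$ and $\nu_q(\gcd\Lambda_i(u))<e$ for all $i$.

*Proof.* Homogenize the forms, start from $x=(1,\hat u)$, and consider all forms of height at most $\Omega$. Put $\kappa=\lceil\log_q((V+1)!\,\Omega^{V+1})\rceil$. When one of these forms is expressed in an independent family of them, the coefficients have valuation at least $-\kappa$.

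Suppose that two consecutive finite valuations attained at $x$ are $t$ and $t'\ge t+\kappa+2$. Call a form *high* if its valuation is at least $t'$. Choose a maximal independent family of high forms, and complete it to a basis with other forms of height at most $\Omega$. Move $x$ to the rational point at which the high basis forms are divided by $q$ and the other basis forms are unchanged.

Every high form is divided by $q$. Every other form changes by a number of valuation at least $t'-\kappa-1>t$, so it keeps its valuation. The order of the valuations is therefore preserved, they stay non-negative, and the largest finite one decreases.

Repeat this until consecutive finite valuations differ by at most $\kappa+1$. Forms whose finite valuations are pairwise more than $\kappa$ apart are independent. So all finite valuations are less than $e=(V+1)(2\kappa+1)$. The first coordinate is still a $q$-adic unit. Divide by it and reduce modulo $q^e$.

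The constraints hold at $\hat u$, and $\Lambda_i(\hat u)\neq0$ by (6). Since the order of valuations was preserved, the resulting class has the required properties. ∎

**Lemma 6.** There are an integer point $u'$ and positive integers $Q_0\mid Q_1\mid\dots\mid Q_r$ with the following properties, where $B_j=\max(\Omega,Q_{j-1},\|u'_1\|,\dots,\|u'_{j-1}\|)$.

1. All recorded constraints hold at $u'$.
2. If $I\ne\emptyset$ is not $h$-divisible for any $h$ of level at least $j$, then $Q_{j-1}\in\Lambda_I(u')$.
3. $u'_j=u_j^\circ+\lambda_jw_j$, with $\|u_j^\circ\|\le B_j$ and $\lambda_j\ge B_j^{20}$.
4. $\log\|u'\|\le V^{O(m)}(\log\Omega)^2$.

*Proof.* For $h\in\mathcal H$ of level $j\ge1$ and $f\in\mathcal H$ with $\rho_hf\notin\mathbb Qh$, put

$$S_{h,f}=(\rho_hf)[w_j]\cdot h-h[w_j]\cdot\rho_hf.$$

This form is non-zero, has level at most $j$, and is constant along $w_j$.

We *assign* primes in stages. Assigning a prime prescribes the blocks not yet chosen modulo a power of that prime. The number $Q_j$ is the product of these powers after stage $j$.

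*Stage 0.* Use Lemma 5 to assign the primes up to $|\mathcal H|$, the primes dividing a constant in $\mathcal H$, and the primes dividing some $h[w_j]$ with $h\in\mathcal H$ of level $j$. Also take a larger prime $q_0\le\Omega^{O(1)}$ that exceeds the number and the heights of the forms in $\mathcal H$ and the $S_{h,f}$. Assign it a class modulo $q_0$ on which none of these forms vanishes. All constraints then hold at $q_0$. We have $\log Q_0\le V^{O(1)}(\log\Omega)^2$.

*Stage $j\ge1$.* Let $u_j^\circ$ have entries in $[0,Q_{j-1})$ and satisfy the prescriptions so far. We look for $u'_j=u_j^\circ+\lambda Q_{j-1}w_j$. The values of the $S_{h,f}$ with $h$ of level $j$ do not depend on $\lambda$, and they are non-zero thanks to $q_0$. Let $R$ be the absolute value of their product.

For an unassigned prime $q\mid R$, each $h\in\mathcal H$ of level $j$ vanishes modulo $q$ for exactly one residue of $\lambda$, and $q>|\mathcal H|$. By the Chinese remainder theorem, some $\lambda\in[B_j^{20},B_j^{20}+R)$ avoids all these residues. This fixes $u'_j$ and gives item 3.

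Now let $q$ be an unassigned prime dividing $h(u')$ for some $h\in\mathcal H$ of level $j$. Choose one such $h$, and put $e=\nu_q(h(u'))$. By construction $q\nmid R$. Assign $q$ by prescribing

$$u\equiv(\rho_hu)(u')+q^et_u\pmod{q^{e+1}}$$

for each variable $u$ above level $j$, with numbers $t_u$ chosen below. Then $f(u')\equiv(\rho_hf)(u')\pmod{q^e}$ for every form $f$. This has three consequences.

- If $f\in\mathcal H$ and $\rho_hf\notin\mathbb Qh$, then $q\nmid f(u')$. Otherwise $q$ would divide $S_{h,f}(u')$.
- If $\rho_hf=\xi h$, then $\nu_q(f(u'))\ge e$. Indeed, $\xi h[w_j]$ is an integer and $q\nmid h[w_j]$.
- If moreover $f\in\mathcal H$, we can ensure that $\nu_q(f(u'))=e$. When $f$ has level at most $j$, it has level exactly $j$ and $\xi=f[w_j]/h[w_j]$ is a $q$-adic unit. When $f$ has level $k>j$, we have $q\nmid f[w_k]$, so equality fails only on one hyperplane of vectors $t$ modulo $q$. Choose $t$ outside these fewer than $q$ hyperplanes.

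Hence $\nu_q(\gcd\Lambda_I(u'))$ is $e$ if $I$ is $h$-divisible, and $0$ otherwise. By (P1), all constraints hold at $q$.

A prime that is never assigned divides no value of a form in $\mathcal H$. Items 1 and 2 follow. At stage $j$, the numbers $R$, $\|u'_j\|$ and $Q_j$ are at most $B_j^{V^{O(1)}}$, which gives item 4. ∎

#### B.3.6 Rebuilding the derivation

Let $\theta'$ consist of the values of the thresholds at $u'$. Then $\theta'_1=1$, and item 3 of the theorem follows from (2) and Lemma 6. Every form of level at most $j$ and height at most $\Omega$ satisfies

$$|f(u')-\lambda_jf[w_j]|\le B_j^3.\tag{8}$$

Consider a form in $\theta$ of height at most $C_0$. It belongs to $\mathcal F_r$, and stays in the successive sets $\mathcal F_j$ until it first falls outside $U_j$. At that round, (U1) and (8) show that its sign is preserved. If this never happens, it becomes a constant and keeps its value. This proves item 2 of the theorem, and that $\theta'$ is positive.

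By (8), we also have:

- **(T)** At $u'$, a threshold of cluster $j\ge1$ exceeds every form of lower level and height at most $\Omega$.

From now on, solutions are taken at $u'$, with gates evaluated at $\theta'$ and $G_I=\Lambda_I(u')$. For a tree $T$ with offset $(I_0,\varphi_0)$, let $\Gamma(T)$ be the group generated by $G_{I_0}$ and by the numbers $x+\varphi_0(u')$, where $x$ is the root value of a solution.

We undo the rounds in the order $j=0,\dots,r$, and prove:

- **(R1)** From the end of Step 1 of round $j$ onwards, every version of every tree has a solution, and its group $\Gamma$ contains the group of each later version.
- **(R2)** For each type $(X,j)$, the group $\Lambda_{(X,j)}(u')$ is contained in the group generated by $X(\theta')\cap[1,B_{j+1}^3]$.

*Round 0.* The reference solutions of the trees entering round $0$ are still solutions. Their windows are constants, and their coset conditions are recorded constraints. The thresholds of cluster $0$ are unchanged, and the others exceed $\Omega$ at both $\hat\theta$ and $\theta'$. So every gate has the same elements up to $\Omega$ at both points. This handles the gate leaves and proves (R2) for $j=0$. For the final offset $(I_0,\varphi_0)$ of such a tree, its group $\Gamma$ contains $\varphi_0(u')$ and $G_{I_0}$.

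*Undoing Step 5 of round $j$.* Write $B=B_j$, $\lambda=\lambda_j$ and $Q=Q_{j-1}$. Take a solution of the contracted tree, and let $\bar x$ be given by (G) for $w_j$.

Give each tight node $v$ its contracted value plus $f_v(u')$. This satisfies the tight inequalities. By (8), the result is within $2B^3$ of $\lambda\bar x_v$.

Next consider the loose leaves reached from a tight inner node. The condition on its extra child says exactly that these leaves can be given values in their cosets with the required sum. By (P2) and Lemma 6, each coset is invariant under adding $Q$. Transfer multiples of $Q$ between the leaves, so that all but one are within $Q$ of their values in $\lambda\bar x$. By additivity, the last is within $B^5$ of its value in $\lambda\bar x$.

The loose leaves reached from $o$ have no prescribed sum. Choose each in its coset, within $Q$ of its value in $\lambda\bar x$.

All nodes are now within $B^7$ of $\lambda\bar x$. By (G) and (8), every non-tight inequality has slack at least

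$$\lambda/(2B)-B^7-B^3\ge B^{10}.$$

In particular, a short leaf $Y^*$ that became a coset leaf has a value of at least $B^{10}$ in $\Lambda_{(Y,j-1)}(u')$. By (R2) for $j-1$ and (F3), this value lies in $Y^*(\theta')$. So we have a solution of the tree before contraction.

These estimates still hold if we add, to one loose leaf reached from $o$, the positive generator of its group, which is at most $Q$. Subtracting the root values of the two solutions shows that $\Gamma$ contains $G_{I^o}$. Moreover, the root value is congruent modulo $G_{I^o}$ to the contracted root value plus $\varphi^o(u')$. This gives the inclusion of groups in (R1).

*Undoing Steps 3 and 2.* A leaf fixed in Step 3 lies in its former coset, because the recorded constraint holds. A subtree attached in Step 2 certifies membership in its gate at $\theta'$. Its filters of clusters at most $j$ are enforced by windows, and its other filters hold by (T). Neither step changes root values or offsets, so (R1) holds for $j$.

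Apply (R1) to the witness trees of $(X,j)$ and, if it exists, to the tree with window $[a_X,a_X]$. Their root values lie in $X(\theta')$ and are at most $B_{j+1}^3$. Together with (R2) for $j-1$, this covers every generator of $\Lambda_{(X,j)}$, and proves (R2) for $j$.

Finally, (R1) for $j=r$ gives a solution of the initial tree. Hence $X_0(\theta')\neq\emptyset$. ∎

### B.4 Proof of Lemma 1

Cut a derivation at its topmost filter nodes. Guess how often each gate and each wire is used in the remaining tree. Every node has at most $\max(2,x)$ children, so these counts have $O(Nb)$ bits. Check that:

- the count of a gate is the sum of the counts of the wires through which it is used, plus one for $X$;
- a union splits its count between its two argument wires, and a sum passes its count to both;
- a star with count $0$ passes count $0$, and $\emptyset$ has count $0$.

Conversely, any counts satisfying these conditions are realized by a tree, built from the root in topological order.

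For each filter gate, it remains to guess the multiset of values at its occurrences. Suppose that this multiset has $n$ distinct values, with $2^n>(n+1)(x+1)$. Then two disjoint non-empty sets of these values have the same size and the same sum. Replace one by the other repeatedly, until some value disappears. So $O(b)$ distinct values per filter suffice.

Guess these values and their multiplicities. Check the counts, check that the values together with the uses of $\{1\}$ add up to $x$, and check that each value passes its filter. Then verify recursively that each value belongs to the argument of its filter. Each call takes polynomial time and makes $O(Nb)$ recursive calls, and the recursion depth is at most $k+1$. ∎
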